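# A Short Proof of Strong Convergence for an Inertial Subgradient Extragradient Method under a Corrected Relaxation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Joseph, Igiri, Ofem, Mebawundu, Maharaj and Narain for pseudomonotone, Lipschitz-type equilibrium problems in real Hilbert space. The proof needs no a priori bound on the iterates and no auxiliary lemma on real sequences. The printed theorem lacks a hypothesis linking the viscosity parameters $\alpha_m$ to the relaxation parameters $\eta_m$, and it is false without one. Our proof keeps its other assumptions and adds $\alpha_m/\eta_m\to0$, which is weaker than what the original proof tacitly uses. Applying the same argument to blocks of iterations, we also find the exact condition on the two sequences under which the theorem is true.

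2020 *Mathematics Subject Classification.* 65K15, 47J25.

*Key words and phrases.* equilibrium problem; pseudomonotone bifunction; subgradient extragradient method; viscosity method; strong convergence.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $g:H\times H\to\mathbb R$ is a bifunction. The equilibrium problem of Blum and Oettli [4] asks for $x^*\in C$ with

$$g(x^*,y)\ge0\qquad\forall y\in C. \tag{1.1}$$

We write $S$ for its solution set. Convex minimization, variational inequalities and Nash equilibria all fit this format. For pseudomonotone $g$, the basic tool is the extragradient method of Flåm and Antipin [7] and Tran et al. [15]:

$$\begin{cases} y_m=\operatorname{argmin}_{y\in C}\{\lambda g(x_m,y)+\frac12\|y-x_m\|^2\},\\ x_{m+1}=\operatorname{argmin}_{y\in C}\{\lambda g(y_m,y)+\frac12\|y-x_m\|^2\}.\end{cases} \tag{1.2}$$

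This method minimizes over $C$ twice, requires the Lipschitz-type constants of $g$, and guarantees only weak convergence. For variational inequalities, Censor et al. [6] replaced the second copy of $C$ by a half-space, and Kraikaew and Saejung [10] obtained strong convergence by adding a Halpern step. Hieu [8] carried this over to (1.1), and Yang and Liu [17] used self-adaptive step sizes. Joseph et al. [9] combined these ideas with inertia, relaxation and Moudafi's viscosity step [12]. Their main result, [9, Theorem 3.1], asserts that the resulting method, Algorithm 3.1 below, converges strongly to a point of $S$.

The proofs of such results that we know share a pattern. One first shows that the iterates are bounded and then derives a recursion

$$a_{m+1}\le(1-\gamma_m)a_m+\gamma_md_m,\qquad a_m=\|x_m-p\|^2 .$$

The recursion is handled by Xu's lemma [16], usually with Maingé's two-case analysis [11], or by the lemma of Saejung and Yotkaew [14], which packages the two. The proof in [9] uses [14]. Abstract theorems for sequences of quasinonexpansive mappings are available [1, 13], but quoting one moves the work into its proof. The recent finite-dimensional treatment of Halpern's method in [2] also rests on boundedness and a separate scalar lemma.

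The purpose of this paper is to remove both the boundedness step and the scalar lemmas. We show that each sufficiently late iteration either shrinks $a_m$ by a factor $1-\kappa\alpha_m$, with no error term, or satisfies

$$\kappa\|w_m-p\|^2+c\,\frac{\eta_m}{\alpha_m}\,r_m^2<2\langle v_m,w_m-p\rangle . \tag{1.3}$$

Here $\kappa,c>0$ are constants, $w_m$ is the extrapolated point, $r_m$ is the residual, and $\{v_m\}$ is a convergent sequence. Along the iterations where it holds, this one inequality bounds $w_m$, sends $r_m$ to zero, and forces $w_m\to p$.

The ingredients have earlier sources. Inequality (1.3) is used as Browder [5] used its analogue for implicit approximants. Examining only the indices at which descent fails is Maingé's idea [11]. Keeping the residual divided by $\alpha_m$ in the recursion is a device used with Xu's lemma for split fixed point problems (cf. [18]). Lemmas 2.1, 2.2 and 3.1 are standard (cf. [3, 4, 8, 17]), and we prove them in full.

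One correction to [9] is unavoidable. Its theorem permits any $\eta_m\in(0,1)$, but the passage from (3.31) to (3.32) there uses $\liminf\eta_m(1-\eta_m)>0$. Example 5.1 shows that the unrestricted statement is false. Theorem 3.1 assumes only $\alpha_m/\eta_m\to0$, so it covers every case reached by the original argument. Theorem 5.1 then covers every pair of sequences $\{\alpha_m\},\{\eta_m\}$ for which the printed statement is true. For other viscosity schemes, the preprint [19] gives ratio conditions, scalar counterexamples of the same kind as ours, and a sufficient condition broader than a pointwise ratio.

## 2. PRELIMINARIES

Weak and strong convergence are written $\rightharpoonup$ and $\to$. For $x,y,z\in H$,

$$2\langle x-y,z-y\rangle=\|x-y\|^2+\|z-y\|^2-\|x-z\|^2. \tag{2.1}$$

The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies

$$\langle x-P_Kx,\;y-P_Kx\rangle\le0\qquad\forall x\in H,\ y\in K. \tag{2.2}$$

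The normal cone at $x\in C$ is $N_C(x)=\{q\in H:\langle q,y-x\rangle\le0\ \ \forall y\in C\}$.

**Definition 2.1.** The bifunction $g$ is

(a) *pseudomonotone on $C$* if $g(x,y)\ge0$ implies $g(y,x)\le0$ for $x,y\in C$;

(b) *of Lipschitz type on $H$* if there are $L_1,L_2>0$ such that

$$g(x,z)-g(x,y)-g(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2\qquad\forall x,y,z\in H. \tag{2.3}$$

Taking $x=y=z$ in (2.3) gives $g(x,x)\ge0$.

**Lemma 2.1.** *Let $\phi:H\to\mathbb R$ be convex, and let $u$ minimize $\phi+\frac12\|\cdot-w\|^2$ over a convex set $K$. Then $\langle w-u,x-u\rangle\le\phi(x)-\phi(u)$ for all $x\in K$.*

*Proof.* Comparing $u$ with $u+t(x-u)$ for $0<t<1$ gives

$$0\le t[\phi(x)-\phi(u)]-t\langle w-u,x-u\rangle+\tfrac{t^2}2\|x-u\|^2.$$

Divide by $t$ and let $t\to0$. $\square$

**Lemma 2.2** (Minty's argument). *Let $g$ be pseudomonotone on $C$. Suppose that, for each $y\in C$, $g(y,y)\ge0$, $g(y,\cdot)$ is convex and lower semicontinuous, and $g(\cdot,y)$ is upper semicontinuous on $C$. Then $S$ is closed and convex.*

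*Proof.* The set $S'=\{x\in C:g(y,x)\le0\ \ \forall y\in C\}$ is closed, convex and contains $S$. For $x\in S'$, $y\in C$ and $y_t=x+t(y-x)$ with $0<t<1$,

$$0\le g(y_t,y_t)\le tg(y_t,y)+(1-t)g(y_t,x)\le tg(y_t,y).$$

Dividing by $t$ and letting $t\to0$ gives $g(x,y)\ge0$. Hence $S=S'$. $\square$

## 3. THE ALGORITHM AND ITS CONVERGENCE

The following hypotheses are those of [9], except that we also allow $\eta_m=1$.

**Assumption 3.1.**

**Condition A.**

1. $g$ is pseudomonotone on $C$.
2. $g$ is of Lipschitz type on $H$.
3. For $y\in C$, the function $g(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.
4. For $x\in H$, the function $g(x,\cdot)$ is convex and lower semicontinuous on $H$.
5. $f:H\to H$ is $k$-Lipschitz with $0\le k<1$.
6. $S\ne\emptyset$.

**Condition B.**

1. $\alpha_m\in(0,1)$, $\eta_m\in(0,1]$ and $\epsilon_m>0$, with $\alpha_m\to0$, $\sum\alpha_m=\infty$ and $\epsilon_m/\alpha_m\to0$.
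2. $\lambda_1,\beta,\theta>0$ and $\mu\in(0,1)$.

**Algorithm 3.1** ([9]). Start from $x_0,x_1\in H$ and repeat the following steps for $m\ge1$.

**Step 1.** Pick $\theta_m\in[0,\theta]$ with $\theta_m\|x_m-x_{m-1}\|\le\epsilon_m$.

**Step 2.** Set

$$w_m=\alpha_mf(x_m)+(1-\alpha_m)\big(x_m+\theta_m(x_m-x_{m-1})\big),$$

$$y_m=\operatorname{argmin}_{y\in C}\{\beta\lambda_mg(w_m,y)+\tfrac12\|y-w_m\|^2\}.$$

Stop if $y_m=w_m$.

**Step 3.** Pick $z_m\in\partial g(w_m,\cdot)(y_m)$ with $q_m:=w_m-\beta\lambda_mz_m-y_m\in N_C(y_m)$, and set

$$T_m=\{x\in H:\langle q_m,x-y_m\rangle\le0\},$$

$$u_m=\operatorname{argmin}_{y\in T_m}\{\beta\lambda_mg(y_m,y)+\tfrac12\|y-w_m\|^2\}.$$

With

$$r_m=\big(\|w_m-y_m\|^2+\|u_m-y_m\|^2\big)^{1/2},\qquad D_m=g(w_m,u_m)-g(w_m,y_m)-g(y_m,u_m),$$

update the step size by

$$\lambda_{m+1}=\begin{cases}\min\{\lambda_m,\ \mu r_m^2/(2\beta D_m)\},&D_m>0,\\ \lambda_m,&\text{otherwise.}\end{cases} \tag{3.1}$$

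**Step 4.** Set $x_{m+1}=(1-\eta_m)w_m+\eta_mu_m$.

**Remark 3.1.** (a) The first square in (2.3) is missing from [9, (2.7)], but it is present where that condition is used, in [9, (3.9)].

(b) In [9, Algorithm 3.1], $\beta$ is printed only in $q_m$ and $T_m$, and Step 3 then cannot in general be carried out unless $\beta=1$. We place $\beta$ in both minimizations, as the proofs in [9] do, and in (3.1), as [9, Algorithm 4.1] does. Leaving it out of (3.1) amounts to replacing $\mu$ by $\beta\mu$, so that variant is covered when $\beta\mu<1$. Since $\beta g$ satisfies Condition A and has the same solution set as $g$, **we take $\beta=1$ in the proofs.**

(c) The vector $z_m$ exists by the subdifferential sum rule [3, Chapter 16], since a finite, convex, lower semicontinuous function on $H$ is continuous. If the algorithm stops, Lemma 2.1 gives $g(y_m,x)\ge g(y_m,y_m)\ge0$ for all $x\in C$, so $y_m\in S$. We therefore consider only infinite runs.

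**Lemma 3.1.** *Let Assumption 3.1 hold and put $c=(1-\mu)/2$. There is $m_0$ such that*

$$\|u_m-x\|^2+c\,r_m^2\le\|w_m-x\|^2+2\lambda_mg(y_m,x)\qquad\forall x\in C,\ m\ge m_0. \tag{3.2}$$

*Consequently, if $r_m\to0$ and $w_m\rightharpoonup x^*$ along a subsequence, then $x^*\in S$.*

*Proof.* By (2.3), $D_m\le Lr_m^2$ with $L=\max\{L_1,L_2\}$. So $\{\lambda_m\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/(2L)\}>0$, whence $\lambda_m/\lambda_{m+1}\to1$. Rule (3.1) gives $2\lambda_{m+1}D_m\le\mu r_m^2$. As $\mu<1-c$, we get $2\lambda_mD_m\le(1-c)r_m^2$ for all large $m$.

Since $u_m\in T_m$ and $z_m$ is a subgradient,

$$\langle w_m-y_m,u_m-y_m\rangle\le\lambda_m\langle z_m,u_m-y_m\rangle\le\lambda_m[g(w_m,u_m)-g(w_m,y_m)].$$

Since $q_m\in N_C(y_m)$, we have $C\subset T_m$. So Lemma 2.1 gives, for $x\in C$,

$$\langle w_m-u_m,x-u_m\rangle\le\lambda_m[g(y_m,x)-g(y_m,u_m)].$$

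Adding these inequalities and using (2.1), we obtain

$$r_m^2+\|u_m-x\|^2-\|w_m-x\|^2\le2\lambda_mD_m+2\lambda_mg(y_m,x),$$

and (3.2) follows.

Along a subsequence as in the statement, $y_m\rightharpoonup x^*$, so $x^*\in C$. Also $\|u_m-x\|^2-\|w_m-x\|^2\to0$, because $w_m$ is bounded and $u_m-w_m\to0$. As $\inf\lambda_m>0$, (3.2) and Condition A(3) yield $g(x^*,x)\ge\limsup g(y_m,x)\ge0$ for each $x\in C$. $\square$

By Lemma 2.2, $P_S\circ f$ is a well-defined contraction. Let $p\in S$ be its fixed point. By (2.2),

$$\langle f(p)-p,\;x-p\rangle\le0\qquad\forall x\in S. \tag{3.3}$$

**Theorem 3.1.** *Let Assumption 3.1 hold and suppose that $\alpha_m/\eta_m\to0$, as is the case when $\liminf\eta_m>0$. Then the sequence $\{x_m\}$ of Algorithm 3.1 converges strongly to $p=P_Sf(p)$.*

*Proof.* Put $\kappa=1-k$, $a_m=\|x_m-p\|^2$ and

$$v_m=f(p)-p+\frac{(1-\alpha_m)\theta_m}{\alpha_m}(x_m-x_{m-1}).$$

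Then $v_m\to f(p)-p$, because $\epsilon_m/\alpha_m\to0$. Moreover,

$$w_m-p=\big[\alpha_m(f(x_m)-f(p))+(1-\alpha_m)(x_m-p)\big]+\alpha_mv_m,$$

and the bracket has norm at most $(1-\kappa\alpha_m)\|x_m-p\|$. Taking the inner product with $2(w_m-p)$ and using $2st\le s^2+t^2$, we get

$$2\|w_m-p\|^2\le(1-\kappa\alpha_m)\big(a_m+\|w_m-p\|^2\big)+2\alpha_m\langle v_m,w_m-p\rangle. \tag{3.4}$$

Pseudomonotonicity gives $g(y_m,p)\le0$. So Step 4, the convexity of $\|\cdot\|^2$ and (3.2) show that, for $m\ge m_0$,

$$a_{m+1}\le\|w_m-p\|^2-c\,\eta_mr_m^2. \tag{3.5}$$

The sum of (3.4) and (3.5) is

$$a_{m+1}\le(1-\kappa\alpha_m)a_m+\alpha_m\Big[2\langle v_m,w_m-p\rangle-\kappa\|w_m-p\|^2-c\,\frac{\eta_m}{\alpha_m}r_m^2\Big]. \tag{3.6}$$

Fix $\delta>0$. We claim that

$$a_{m+1}\le\max\{\delta,\ (1-\kappa\alpha_m)a_m\}\qquad\text{for all large }m. \tag{3.7}$$

Suppose that this inequality fails for infinitely many $m\ge m_0$, and consider only those $m$. By (3.5) and (3.6),

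$$\kappa\delta<\kappa\|w_m-p\|^2+c\,\frac{\eta_m}{\alpha_m}r_m^2<2\langle v_m,w_m-p\rangle. \tag{3.8}$$

The Cauchy–Schwarz inequality gives $\|w_m-p\|\le2\|v_m\|/\kappa$. Thus these $w_m$ are bounded, and so is the right side of (3.8). Since $\eta_m/\alpha_m\to\infty$, it follows that $r_m\to0$. Pass to a subsequence with $w_m\rightharpoonup x^*$. Then $x^*\in S$ by Lemma 3.1, and (3.8) gives $\kappa\delta\le2\langle f(p)-p,x^*-p\rangle$. This contradicts (3.3) and proves the claim.

Iterating (3.7) from a sufficiently large index $N$ yields

$$a_{n+1}\le\max\Big\{\delta,\ a_N\prod_{m=N}^n(1-\kappa\alpha_m)\Big\}.$$

The product tends to $0$ because $\sum\alpha_m=\infty$. Hence $\limsup a_n\le\delta$ for every $\delta>0$, and $x_n\to p$. $\square$

## 4. APPLICATION TO VARIATIONAL INEQUALITIES

For $B:H\to H$, let $VI(C,B)$ be the set of $x^*\in C$ with $\langle Bx^*,y-x^*\rangle\ge0$ for all $y\in C$. This is the solution set of (1.1) for $g(x,y)=\langle Bx,y-x\rangle$. In Algorithm 3.1 we then have $z_m=Bw_m$, $D_m=\langle Bw_m-By_m,u_m-y_m\rangle$ and

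$$y_m=P_C(w_m-\beta\lambda_mBw_m),\qquad u_m=P_{T_m}(w_m-\beta\lambda_mBy_m).$$

The next statement is the corrected form of [9, Corollary 4.1].

**Corollary 4.1.** *Let $B$ be Lipschitz continuous, sequentially weakly continuous, and pseudomonotone on $H$, meaning that $\langle Bx,y-x\rangle\ge0$ implies $\langle By,y-x\rangle\ge0$. Suppose that $VI(C,B)\ne\emptyset$, $f$ is a contraction, Condition B holds and $\alpha_m/\eta_m\to0$. Then $\{x_m\}$ converges strongly to $p=P_{VI(C,B)}f(p)$.*

*Proof.* The left side of (2.3) equals $\langle Bx-By,z-y\rangle$, so A(2) holds. The only other condition that needs checking is A(3). Let $s_n\rightharpoonup x$. Then

$$g(s_n,y)=\langle Bs_n,y-x\rangle-\langle Bs_n,s_n-x\rangle,$$

and the first term tends to $g(x,y)$. So it suffices to show that $\liminf\langle Bs_n,s_n-x\rangle\ge0$.

For small $t>0$, put $x^t=x-tBx$. The quantity $\langle Bx^t,s_n-x^t\rangle$ vanishes if $Bx=0$, and otherwise it tends to $t\langle Bx^t,Bx\rangle>0$. In both cases pseudomonotonicity gives $\langle Bs_n,s_n-x^t\rangle\ge0$ for large $n$. Hence $\liminf\langle Bs_n,s_n-x\rangle\ge-t\|Bx\|^2$. Let $t\to0$ and apply Theorem 3.1. $\square$

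## 5. AN EXAMPLE AND THE EXACT PARAMETER RANGE

This section is not needed for Theorem 3.1. It determines how much of the unrestricted statement in [9] is true.

**Example 5.1.** Let $H=C=\mathbb R$, $g(x,y)=x(y-x)$ and $f\equiv1$. Condition A holds with $L_1=L_2=\frac12$ and $S=\{0\}$. Take $x_0=x_1=1$, $\theta_m=0$, $\beta=1$ and $\lambda_1=\mu=\frac12$. Since $D_m\le r_m^2/2$, we have $\lambda_m\equiv\frac12$. Hence $y_m=w_m/2$, $u_m=3w_m/4$ and

$$w_m=x_m+\alpha_m(1-x_m),\qquad x_{m+1}=w_m-\tfrac14\eta_mw_m.$$

By induction $0<x_m\le w_m\le1$, so the algorithm never stops.

Suppose that $x_m\to0$. Then $\sigma_m:=\sup_{j\ge m}w_j\to0$. Summing the identity $\alpha_j(1-x_j)=x_{j+1}-x_j+\frac14\eta_jw_j$ gives

$$(1-\sigma_m)\sum_{j=m}^n\alpha_j\le\sigma_m\Big(1+\sum_{j=m}^n\eta_j\Big)\qquad\forall n\ge m. \tag{5.1}$$

If $\eta_j=\alpha_j$, this is impossible: fix $m$ with $\sigma_m<\frac12$ and let $n\to\infty$. Thus the printed theorem fails, for instance, for $\alpha_m=\eta_m=1/(2m+1)$, the sequences chosen in [9, Section 5].

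The exact requirement is an averaged form of $\alpha_m/\eta_m\to0$.

**Condition C.** There are integers $1=n_1<n_2<\cdots$ such that, for the blocks $I_i=\{n_i,\dots,n_{i+1}-1\}$, the sums $A_i=\sum_{m\in I_i}\alpha_m$ and $E_i=\sum_{m\in I_i}\eta_m$ satisfy

$$\sup_iE_i<\infty\qquad\text{and}\qquad A_i/E_i\to0.$$

**Theorem 5.1.** *Fix $\{\alpha_m\}$ and $\{\eta_m\}$ as in Condition B. Every infinite run of Algorithm 3.1, for all remaining data satisfying Assumption 3.1, converges strongly to a point of $S$ if and only if Condition C holds. The limit is then $p=P_Sf(p)$.*

*Proof.* *Necessity.* Convergence in Example 5.1 gives (5.1), which forces $\sum\eta_m=\infty$. We can therefore cut the indices into consecutive blocks with $1\le E_i\le2$. Then (5.1) gives $A_i\to0$.

*Sufficiency.* Note that $A_i\to0$. We use the notation of Theorem 3.1 and consider only blocks with $n_i\ge m_0$. Inequality (3.6) was derived without the ratio hypothesis. It reads

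$$a_{m+1}\le(1-\kappa\alpha_m)a_m+\alpha_mh_m-c\,\eta_mr_m^2, \tag{5.2}$$

where $h_m=2\langle v_m,w_m-p\rangle-\kappa\|w_m-p\|^2\le\|v_m\|^2/\kappa$. In particular $a_{m+1}\le\max\{a_m,\|v_m\|^2/\kappa^2\}$, so $\{x_m\}$ is bounded. We may thus choose $M$ with

$$h_m\le M,\qquad a_m\le M,\qquad\|w_m-x_m\|\le M\alpha_m\qquad\text{for all }m.$$

Put $\Pi_i=\prod_{m\in I_i}(1-\kappa\alpha_m)\ge1-A_i$ and fix $\delta>0$. We claim that

$$a_{n_{i+1}}\le\max\{\delta,\ \Pi_ia_{n_i}\}\qquad\text{for all large }i. \tag{5.3}$$

Suppose that this fails for infinitely many $i$, and consider only those $i$. Summing (5.2) over $I_i$ gives

$$c\sum_{m\in I_i}\eta_mr_m^2\le a_{n_i}-a_{n_{i+1}}+MA_i\le2MA_i.$$

So some $s_i\in I_i$ has $r_{s_i}^2\le2MA_i/(cE_i)\to0$. Since $\|x_{m+1}-w_m\|\le2\eta_mr_m$, the Cauchy–Schwarz inequality also gives

$$\sum_{m\in I_i}\big(\|w_m-x_m\|+\|x_{m+1}-w_m\|\big)\le MA_i+2\sqrt{2MA_iE_i/c}\to0. \tag{5.4}$$

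Because $a_{n_{i+1}}>\Pi_ia_{n_i}$, some $t_i\in I_i$ satisfies $a_{t_i+1}>(1-\kappa\alpha_{t_i})a_{t_i}$. By (5.2), $h_{t_i}>0$, that is,

$$\kappa\|w_{t_i}-p\|^2<2\langle v_{t_i},w_{t_i}-p\rangle. \tag{5.5}$$

Pass to a subsequence with $w_{s_i}\rightharpoonup x^*$. Then $x^*\in S$ by Lemma 3.1. By (5.4), $w_{t_i}\rightharpoonup x^*$ and $w_{t_i}-x_{n_{i+1}}\to0$, so $\liminf\|w_{t_i}-p\|^2\ge\delta$. Now (5.5) gives $\kappa\delta\le2\langle f(p)-p,x^*-p\rangle$, contradicting (3.3).

Iterating (5.3) as before yields $a_{n_i}\to0$. Finally, (5.2) gives $a_m\le a_{n_i}+MA_i$ for $m\in I_i$, so $x_m\to p$. $\square$

## 6. CONCLUSION

Under Assumption 3.1 and $\alpha_m/\eta_m\to0$, strong convergence of the method of [9] follows from the standard extragradient estimate, inequality (3.6) and one weakly convergent subsequence. The simplification comes from retaining the term $-\kappa\|w_m-p\|^2$ in (3.6). That term supplies boundedness at the only indices where it is needed and leaves a recursion that can be iterated directly. Some link between $\alpha_m$ and $\eta_m$ is indispensable, and Condition C is the exact one.
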